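# Reduction to constant rates for birth–death queues with time-varying periodic transition rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider birth–death queues whose rates have period one, are integrable and almost everywhere positive, and do not depend on the level above some level. We prove that a periodic linear change of variables turns the $M_t/M_t/1$ queue into the $M/M/1$ queue with the averaged rates $\bar\lambda,\bar\mu$. The change of variables is bounded and invertible on $\ell^2$ with weights $(\bar\mu/\bar\lambda)^j$, however large the rates and their oscillations. Multi-server queues reduce in the same way to some constant-rate birth–death process, and are classified by an interval and finitely many real numbers. We obtain spectral formulas for the transient distribution and, for one server, the busy period density and its exact tail. In total variation, the reduction of the stable single server queue holds if $\bar\mu-\bar\lambda<\pi$. It fails for all positive, non-proportional sinusoidal rates if $(\bar\mu-\bar\lambda)^2>2\pi(\bar\lambda+\bar\mu)$.

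## 1 Introduction

This paper concerns the relation between a queue with periodic rates and the same queue with its rates averaged. The queue length moves from level $j\ge0$ up at rate $\lambda_j(t)$ and down at rate $\mu_j(t)$. We assume the following throughout.

**(A)** The rates have period one and are integrable over a period. They are positive almost everywhere, except for $\mu_0\ge0$, which is a rate of absorption. For some $c\ge1$, $\lambda_j=\lambda$ and $\mu_j=\mu$ whenever $j\ge c$.

This covers the $M_t/M_t/c$ queue, with $\mu$ the total service rate. Let $\bar\lambda,\bar\mu$ be the averages of $\lambda,\mu$, and let $\rho=\bar\lambda/\bar\mu$. We write $\mathbf Q(t)$ for the generator and $\mathbf P(u,t)$ for the transition matrix. They act on the space $\mathcal H$ of row vectors with $\sum_j|p_j|^2\rho^{-j}<\infty$. This is the space on which the averaged single server generator $\bar{\mathbf Q}$ is self-adjoint.

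Margolius [11, 12] expands the periodic steady state of queues with exponential or Erlang arrivals and service over the roots of a sequence of characteristic equations. These roots depend on the rates only through $\bar\lambda$ and $\bar\mu$. We ask whether this reflects an equivalence between the periodic and the averaged queue. For the $M_t/M_t/1$ queue we prove that it does:
$$\mathbf P(u,t)=V(u)\,e^{(t-u)\bar{\mathbf Q}}\,V(t)^{-1},\tag{1}$$
where $V(t)$ is periodic, bounded and invertible on $\mathcal H$. The operators $V(t)$ are not claimed to be stochastic.

For constant rates, spectral solutions are due to Ledermann and Reuter [9] and Karlin and McGregor [6, 7]. With varying rates, transient probabilities and busy periods have been characterized by integral equations; see Clarke [3] and Margolius [10, 12]. Granovsky and Zeifman [5] give exponential bounds on convergence, and we borrow their use of differences and geometric weights. Ohkubo [14] has a formula of Karlin–McGregor type for the infinite server queue.

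Equation (1) is a form of Floquet's theorem, which can fail in infinite dimensions [13]. Chow, Lu and Mallet-Paret [2] proved such a theorem for scalar parabolic equations on a bounded interval, where the spectrum is discrete. Kato [8] obtains similarity with continuous spectrum for small perturbations. We replace smallness by total positivity, which Schwarz [16] studied for tridiagonal systems. Branquinho, Foulquié-Moreno and Mañas [1] build matrices of spectral measures for banded totally positive matrices from finite truncations. We also truncate, but our one-period matrix is not banded. The main step is an inequality for complex Floquet solutions that determines which of Margolius's roots can be singularities.

Section 2 reviews the results we quote. Section 3 constructs the Floquet solutions and section 4 locates their singularities. Section 5 gives the transient distribution and the reduction for every queue satisfying (A). Section 6 proves (1), section 7 treats total variation, and section 8 treats the busy period.

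## 2 Review of results for totally positive matrices and birth–death processes

A matrix is *totally nonnegative* if all its minors are nonnegative, and *strictly totally positive* (STP) if they are all positive. Let $S(f)$ count the sign changes of a real vector $f$, ignoring zeros.

**(R1)** If $B$ is totally nonnegative, then $S(Bf)\le S(f)$ [15, Ch. 3]. Adding the top row $(1,0,\dots,0)$ and the bottom row $(0,\dots,0,1)$ preserves total nonnegativity. Hence, for $f=(f_0,\dots,f_N)$,
$$S(f_0,Bf,f_N)\le S(f).\tag{2}$$

**(R2)** The eigenvalues $\zeta_l$ of an STP matrix $U$ are positive and simple. They strictly interlace those of the matrix with the first row and column deleted [4, Ch. 5]. Hence $[(\zeta-U)^{-1}]_{00}=\sum_l m_l/(\zeta-\zeta_l)$, with $m_l>0$ and $\sum m_l=1$.

**(R3)** A finite tridiagonal differential system whose off-diagonal coefficients are positive almost everywhere has an STP evolution matrix over every interval of positive length; compare [16]. Integrable coefficients suffice. Indeed, the minors of a given order solve a linear system with nonnegative off-diagonal coefficients, and moving one index by one step has an almost everywhere positive coefficient.

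**(R4)** Every probability measure $\nu$ with infinite compact support in $[0,\infty)$ is the spectral measure of a birth–death process with bounded constant rates [6]. Its generator acts on the space $\sum|p_j|^2/\varpi_j<\infty$, where $\varpi$ is the reversible measure. There it is unitarily equivalent to multiplication by $-x$ on $L^2(\nu)$.

We call two processes *equivalent* if $\mathbf P(u,t)=V(u)\mathbf P'(u,t)V(t)^{-1}$ for a norm-continuous periodic family of isomorphisms between their spaces. It is enough to find one isomorphism with $\mathbf P(0,1)V=V\mathbf P'(0,1)$, because then $V(t)=\mathbf P(0,t)^{-1}V\mathbf P'(0,t)$ works.

## 3 Floquet solutions for the periodic queue

Put
$$\kappa=\sqrt{\bar\lambda\bar\mu},\qquad\sigma=\bar\lambda+\bar\mu,\qquad\gamma_\pm=\sigma\pm2\kappa,\qquad I=[\gamma_-,\gamma_+].$$
Let $D=\operatorname{diag}(\rho^{j/2})$, $H(t)=D\mathbf Q(t)D^{-1}$ and $T(u,t)=D\mathbf P(u,t)D^{-1}$, with $T(t,u)=T(u,t)^{-1}$. This replaces $\mathcal H$ by $\ell^2$. At high levels $H$ has superdiagonal $\alpha=\kappa\lambda/\bar\lambda$ and subdiagonal $\beta=\kappa\mu/\bar\mu$, both with average $\kappa$. Let $K=\int_0^1\|H(t)\|\,dt$.

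The operator $T$ is given by its Picard series, which converges on every geometrically weighted sequence space. So $T$ also propagates solutions that grow geometrically in the level.

A *Pick function* is an analytic function on the upper half-plane with nonnegative imaginary part.

**Lemma 1.** *Let $A,B$ be STP matrices indexed by $0,\dots,N$, with $N\ge1$, and let $U=AB$. Let $v(\zeta)$ be the multiple of $(\zeta-U)^{-1}e_N$ with $v_0=1$, and let $y=Bv$.*

*(a) Each $y_{j+1}/y_j$ is a Pick function, and $0\le\arg y_0\le\arg\zeta$ for $\operatorname{Im}\zeta>0$.*

*(b) The vector $v$ is analytic on $\mathbb C\setminus(-\infty,0]$. At an eigenvalue of $U$ it is an eigenvector.*

*Proof.* (a) For a complex vector $v$, put
$$L(v)=\int_0^\pi S(\operatorname{Re}e^{\mathrm i\vartheta}v)\,d\vartheta.$$
If no entry vanishes, $L(v)$ is the sum of the unsigned angles $\angle(v_j,v_{j+1})\in[0,\pi]$. Inequality (2) holds with $L$ in place of $S$.

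For real $\zeta$ beyond the largest eigenvalue, $v$, $y$ and $Uv$ are positive. Their entries are rational in $\zeta$. So on a dense subset of the upper half-plane the entries are finite and nonzero, and no quotient of two of them is negative. Fix such a $\zeta$. We have $(Uv)_j=\zeta v_j$ for $j<N$. Applying (2) twice, and then the triangle inequality, gives
$$\begin{aligned}
L(v)&\ge L(v_0,y,v_N)\ge L(v_0,y_0,Ay,y_N,v_N)\ge L(v_0,Uv,v_N)\\
&\ge\arg\zeta+L(v_0,\dots,v_{N-1})+\angle(\zeta v_{N-1},v_N)\ge L(v).
\end{aligned}$$
All of these are therefore equalities. The third gives $\angle(1,y_0)+\angle(y_0,\zeta)=\arg\zeta$, which is the claim about $y_0$.

The real and imaginary parts of $v$ are independent, since $(Uv)_0/v_0$ is not real. As $B'$ ranges over the real matrices near $B$, which are still STP, $B'v$ therefore fills a complex neighborhood of $y$. By (2) and the first equality, $y$ is a local maximum of $L(v_0,\cdot,v_N)$.

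Let $\delta,\delta'\in(-\pi,\pi)$ be the signed angles into and out of $y_j$ in the sequence $(v_0,y,v_N)$. Rotating $y_j$ shows that $|\delta+\epsilon|+|\delta'-\epsilon|\le|\delta|+|\delta'|$ for all small real $\epsilon$. This forces $\delta\delta'>0$. So all the angles have the sign of the first one, and are positive. Continuity proves (a).

(b) A nonzero real rational Pick function has only real zeros and poles, so $v=B^{-1}y$ has only real poles.

Suppose that $\zeta>0$ and that a real $f\ne0$ satisfies $f_0=0$ and $(Uf)_j=\zeta f_j$ for $j<N$. Let $g=f+\epsilon e_0$, where $\epsilon$ is small and has the sign of the first nonzero entry of $f$. Choose an STP matrix $U'$ near $U$ with $U'g=Uf-\epsilon e_0$. Then $S(g_0,U'g,g_N)\ge S(g)+2$, contradicting (2).

The leading coefficient of $v$ at a positive pole would be such an $f$, so there is no such pole. For the same reason, an eigenvector has a nonzero first entry, and equals $v$ after normalization. ∎

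Let $\Sigma$ be the strip $|\operatorname{Im}x|<\pi$.

**Proposition 2.** *There are column vectors $y(x,u)$ and row vectors $\tilde y(x,t)$, analytic in $x\in\Sigma$ and real for real $x$, with*
$$-\partial_uy=H(u)y,\qquad y(x,u+1)=e^{x}y(x,u),\qquad y_0(x,0)=1,$$
$$\partial_t\tilde y=\tilde yH(t),\qquad\tilde y(x,t+1)=e^{-x}\tilde y(x,t),\qquad\tilde y_0(x,0)=1.$$
*The following hold for $y(x,u)$, and also for $\tilde y(x,-u)$.*

*(a) Locally uniformly in $(x,u)$, $|y_j|\le C^{j+1}$. For real $x$, $y_0>0$.*

*(b) If $\operatorname{Im}x<0$, no $y_j$ vanishes and $\operatorname{Im}(y_{j+1}/y_j)\ge0$. As $u$ decreases from $0$ to $-1$, the argument of $y_j$ changes by $|\operatorname{Im}x|$.*

*Moreover, there is a probability measure $\nu$ on $[0,K]$ such that*
$$T_{ij}(u,t)=\int y_i(x,u)\tilde y_j(x,t)\,\nu(dx).\tag{3}$$

*Proof.* Let $T^N$ be the evolution matrix of $H$ restricted to levels $0,\dots,N$. The Picard series shows that $T^N\to T$ entrywise. For $-1<u<0$, apply Lemma 1 with $A=T^N(-1,u)$, $B=T^N(u,0)$ and $\zeta=e^{-x}$. Call the result $y^N$. It solves the truncated equation on $[-1,0]$, and $y^N_j(-1)=\zeta y^N_j(0)$ for $j<N$.

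For real $\zeta>e^K$ we have $y^N>0$, $Ay^N\le\zeta v$ and $BAy^N\le\zeta y^N$. Since $BA=T^N(u,u+1)$, paths with at most one jump give
$$A_{00}\ge e^{-K},\qquad(BA)_{j,j+1}\ge e^{-K}\int_0^1H_{j,j+1}(s)\,ds.$$
So each of the Pick functions $h=y^N_0$ and $h=y^N_{j+1}/y^N_j$ satisfies $0<h\le C\zeta$ on $(e^K,\infty)$, uniformly in $N,j,u$.

Fix $b>e^K$. Partial fractions give
$$\frac{h(\zeta)-h(b)}{\zeta-b}=c_0+\sum_{l\ge1}\frac{c_l}{(b-s_l)(\zeta-s_l)},\qquad c_l\ge0,\quad s_l\le e^K.$$
At $\zeta=b+1$ the terms are nonnegative and their sum is uniformly bounded. Replacing $b+1$ by $\zeta$ multiplies the modulus of each term by at most $1+|\zeta-b-1|/|\operatorname{Im}\zeta|$. Thus $|y_j^N|\le(C/|\operatorname{Im}\zeta|)^{j+1}$ on bounded sets.

On a circle $|\zeta-a|=r$ with $0<r<a$, we have $|(\zeta-a)^2-r^2|=2r|\operatorname{Im}\zeta|$. Apply the maximum principle to $((\zeta-a)^2-r^2)^{j+1}y_j^N$. It follows that $|y^N_j|\le C^{j+1}$ on compact subsets of $\mathbb C\setminus(-\infty,0]$.

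The differential equation gives equicontinuity in $u$, so a subsequence converges locally uniformly to a solution $y$. Extend it to all $u$ by $y(x,u+1)=e^xy(x,u)$. For large real $\zeta$ and $-1\le u<0$ we have $y_j\ge T_{j0}(u,0)>0$. By Hurwitz's theorem, $y_j\ne0$ for nonreal $\zeta$.

The inequalities of Lemma 1 pass to the limit. They give $\operatorname{Re}y_0\ge0$ for $\operatorname{Re}\zeta>0$ and $-1\le u\le0$, so $y_0>0$ for $\zeta>0$ by the minimum principle. For $\operatorname{Im}\zeta>0$, $y_0$ travels from $1$ to $\zeta$ within the sector between them. The quotients $y_{j+1}/y_j$ are periodic, nonzero and confined to a half-plane. This proves (b).

The same construction for $H(-t)^{\mathsf T}$ gives $\tilde y$. By (R2) and Lemma 1(b), $T^N$ satisfies (3) with masses $m_l$ at the points $-\log\zeta_l$. These lie in $[0,K]$, because $T^N(0,1)$ is similar to a substochastic matrix and its inverse has norm at most $e^K$. Passing to a further subsequence gives (3). ∎

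## 4 Singularity analysis

We now apply the generating function method of [12] to $y$. Let $F(z,u)=\sum_jy_j(x,u)z^j$, which converges for small $z$. Put
$$a(z,u)=\alpha(u)z^{-1}+\beta(u)z-\lambda(u)-\mu(u),\qquad\Phi(z,u,t)=\exp\int_u^ta(z,s)\,ds.$$
Then $-\partial_uF=aF+g$. The boundary term $g$ contains only the powers $z^{-1},\dots,z^c$, with coefficients linear in $y_0,\dots,y_{c+1}$. Integrating over a period gives
$$F(z,u)=\frac{\int_u^{u+1}\Phi(z,u,s)g(z,s)\,ds}{1-\exp\{x-\sigma+\kappa(z+z^{-1})\}}.\tag{4}$$
So $F$ is meromorphic in the plane. Its poles are among the roots of
$$\kappa(z+z^{-1})=\sigma-x+2\pi\mathrm in,\qquad n\in\mathbb Z.\tag{5}$$
We call $n$ the *index* of the root. The leading coefficient of $F$ at a pole $\chi$ solves the homogeneous equation. Hence the poles do not depend on $u$, and a simple pole contributes $C\chi^{-j}\Phi(\chi,u,0)$ to $y_j$, with $C$ independent of $u$ and $j$.

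Write $x(w)=\sigma-\kappa(w+w^{-1})$. The roots of index zero are $w$ and $1/w$, where $x=x(w)$ and $|w|\le1$. Let $R(x)=1/|w|$. The level curves of $R$ are ellipses with foci $\gamma_\pm$, so $R$ increases strictly with $|\operatorname{Im}x|$ on vertical lines. The roots of index $n\ne0$ have moduli $R(x-2\pi\mathrm in)^{\pm1}$. For $x\in\Sigma$, the *inner* one is smaller in modulus than $w$, and the *outer* one is larger than $1/w$.

**Lemma 3.** *For every $x\in\Sigma$, $F$ has a pole, and its poles of least modulus have index zero. If $x$ is not real, $w$ is a pole.*

*Proof.* Consider the circles $|z|=(2n+1)\pi/\kappa$ with $n$ large. On them the exponent in the denominator of (4) stays away from $2\pi\mathrm i\mathbb Z$, so the denominator has modulus at least a constant times $\max(1,|e^{\kappa z}|)$. Since $0\le\int_u^s\beta\le\kappa$, we get $F=O(|z|^c)$ on these circles.

If $F$ had no pole, $y_j$ would vanish identically for $j>c$. The differential equations would then give $y_c=0,\dots,y_0=0$ in turn, which is false.

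Let $\operatorname{Im}x<0$; the opposite sign follows by conjugation. The roots are simple and have distinct moduli. If the smallest pole $\chi$ has index $n$, then
$$y_j=C\chi^{-j}\Phi(\chi,u,0)(1+o(1))\qquad(j\to\infty),$$
uniformly for $-1\le u\le0$. As $u$ decreases through this interval, the argument of $\Phi(\chi,u,0)$ changes by $|\operatorname{Im}x|+2\pi n$. Proposition 2(b) gives $n=0$ and $\operatorname{Im}(1/\chi)\ge0$. Since $\operatorname{Im}w<0$, we have $\chi=w$.

Now let $x$ be real, and suppose that the smallest poles have indices $\pm n\ne0$. They form a nonreal pair $\chi,\bar\chi$. Up to a relative error $o(1)$, the curve $u\mapsto y_{j+1}+\mathrm iy_j$ is the image of $C\chi^{-j}\Phi(\chi,u,0)$ under the invertible real-linear map
$$\xi\mapsto2\operatorname{Re}(\xi/\chi)+2\mathrm i\operatorname{Re}\xi.$$
For a large fixed $j$, the curve therefore avoids zero and its argument changes by $\pm2\pi n$.

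At $x-\mathrm i\epsilon$, write the curve as $y_j(y_{j+1}/y_j+\mathrm i)$. By Proposition 2(b), its argument changes by $\epsilon$. Letting $\epsilon\downarrow0$ gives a contradiction. ∎

By Lemma 3, no inner root is a pole. Thus
$$G(z,x)=(1-wz)(1-z/w)F(z,0)$$
is analytic on $|z|\le r$ whenever
$$R(x)<r<\min_{n\ne0}R(x-2\pi\mathrm in).\tag{6}$$
It is jointly analytic in $z$ and $x$, by (4) and Cauchy's formula on $|z|=r$.

Define $J(w)=G(w,x(w))$, the analogue of the Jost function of scattering theory. It is analytic on $\{w\ne0:x(w)\in\Sigma\}$, which contains the unit circle and all nonzero reals, and $J(\bar w)=\overline{J(w)}$. The residue theorem gives
$$y_j(x,0)=\frac{J(w)w^{-j-1}-J(1/w)w^{j+1}}{w^{-1}-w}+\varepsilon_j(x),\qquad\varepsilon_j(x)=O(r^{-j}).\tag{7}$$
The remainder is analytic in $x$, and its bound is locally uniform. At $w=\pm1$, the fraction equals
$$w^j\big((j+1)J(w)-wJ'(w)\big).\tag{8}$$

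Lemma 3 has two consequences for $J$.

- $J(w)\ne0$ if $w$ is nonreal and $|w|\le1$. On the unit circle, this holds because one of $w,\bar w$ is a pole, and hence both are.
- A zero at $w=\pm1$ is simple, because (8) cannot vanish for all $j$.

Everything in this section applies to $\tilde y$ and gives a function $\tilde J$.

## 5 Transient distribution and reduction to constant rates

Define the periodic functions
$$\phi_i(x,u)=\rho^{-i/2}e^{-xu}y_i(x,u),\qquad\psi_j(x,t)=\rho^{j/2}e^{xt}\tilde y_j(x,t),$$
and put $x_\theta=\sigma-2\kappa\cos\theta$.

**Theorem 4.** *Assume (A).*

*(a) The functions $J$ and $\tilde J$ have the same zeros in $|w|\le1$. These are real, simple and finite in number. The atoms of $\nu$ are the points $\xi_l=x(w_l)$ given by the zeros $w_l$ with $|w_l|<1$, and for $u\le t$,*
$$\begin{aligned}
P_{ij}(u,t)={}&\sum_l\nu\{\xi_l\}\,e^{-\xi_l(t-u)}\phi_i(\xi_l,u)\psi_j(\xi_l,t)\\
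&+\frac2\pi\int_0^\pi e^{-x_\theta(t-u)}\phi_i(x_\theta,u)\psi_j(x_\theta,t)\frac{\sin^2\theta\,d\theta}{|J(e^{\mathrm i\theta})\tilde J(e^{\mathrm i\theta})|}.
\end{aligned}\tag{9}$$

*(b) The maps $\mathcal Fq=\sum_jq_jy_j(\cdot,0)$ and $\tilde{\mathcal F}q=\sum_jq_j\tilde y_j(\cdot,0)$ extend to isomorphisms of $\ell^2$ onto $L^2(\nu)$. They carry $T(0,1)$, acting on rows and on columns respectively, to multiplication by $e^{-x}$.*

*(c) The queue is equivalent to a birth–death process with constant rates. Two queues satisfying (A) are equivalent if and only if they have the same interval $I$ and the same points $\xi_l$.*

*Proof.* Put $U=T(0,1)$. In this proof $y$ and $\tilde y$ are evaluated at time zero.

*Outside $I$.* In the Picard series for $(U^n)_{ij}$, terms of order less than $i+j-2c$ do not involve the boundary. They agree with the terms for the level-independent walk on $\mathbb Z$. Thus, for every polynomial $f$,
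$$f(U)_{ij}-\frac1\pi\int_0^\pi f(e^{-x_\theta})\cos((i-j)\theta)\,d\theta\tag{10}$$
tends to zero faster than geometrically in $i+j$.

In particular, $U$ is a compact perturbation of a self-adjoint Toeplitz operator with spectrum in $e^{-I}$. By the analytic Fredholm theorem, its resolvent is meromorphic off $e^{-I}$. By (3) and analytic continuation,
$$[(\zeta-U)^{-1}]_{ij}=\int\frac{y_i\tilde y_j}{\zeta-e^{-x}}\,d\nu.$$
Taking $i=j=0$ shows that $\nu$ consists of isolated atoms outside $I$. Taking residues in column zero and row zero shows that $y,\tilde y\in\ell^2$ at each such atom. By (7), $J(w)=\tilde J(w)=0$ there. Since the atoms lie in $[0,K]$, these zeros lie in a compact subset of the domain of $J$, and are finite in number.

*Inside $I$.* Write $J,\tilde J$ for the values at $e^{\mathrm i\theta}$, where $0<\theta<\pi$. Equation (7) reads
$$y_j=\frac{\operatorname{Im}(\bar Je^{\mathrm i(j+1)\theta})}{\sin\theta}+\varepsilon_j.$$
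For $k=0,1$, the Cesàro means over $j$ of $y_{j+k}\tilde y_j$ are $O(\sin^{-2}\theta)$ and converge to $\operatorname{Re}(\bar J\tilde Je^{\mathrm ik\theta})/(2\sin^2\theta)$.

Let $f$ be a polynomial such that $f(e^{-x})$ vanishes at $\gamma_\pm$ and at the atoms outside $I$. Then $f(e^{-x_\theta})=O(\sin^2\theta)$. By (3), (10) and dominated convergence,
$$\int_{(\gamma_-,\gamma_+)}f(e^{-x})\frac{\operatorname{Re}(\bar J\tilde Je^{\mathrm ik\theta})}{2\sin^2\theta}\,d\nu=\frac1\pi\int_0^\pi f(e^{-x_\theta})\cos k\theta\,d\theta.$$
The Weierstrass theorem identifies the measures on the two sides. Combining $k=0$ and $k=1$ gives
$$\bar J\tilde J\,d\nu=\frac2\pi\sin^2\theta\,d\theta\qquad\text{on }(\gamma_-,\gamma_+).\tag{11}$$
Since $\bar J\tilde J\ne0$, it is positive, and $\nu$ has the density in (9).

The analytic function $J(e^{-\mathrm i\theta})\tilde J(e^{\mathrm i\theta})$ is thus real, and hence even in $\theta$. Its zeros at $0$ and $\pi$ have even order. Each factor has at most a simple zero, so the factors vanish together. Consequently $|J/\tilde J|$ is bounded above and below on the circle, and the density in (9) is bounded.

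*The endpoints.* Let $\nu'$ be $\nu$ with any atoms at $\gamma_\pm$ removed. Both $\mathcal F$ and $\tilde{\mathcal F}$ are bounded from $\ell^2$ to $L^2(\nu')$. For the main term of (7) this follows from (11) and Parseval's identity. For the remainder and the atoms it follows from the Cauchy–Schwarz inequality. Hence the sequence
$$\delta_{i0}-\int y_i\,d\nu'=\nu\{\gamma_-\}y_i(\gamma_-,0)+\nu\{\gamma_+\}y_i(\gamma_+,0)$$
is square summable. By (8), up to geometrically small errors, $y_i(\gamma_-,0)$ and $(-1)^iy_i(\gamma_+,0)$ are nonzero affine functions of $i$. Both masses must therefore vanish. This proves (9).

*The isomorphism.* By (3),
$$\sum_jq_jq'_j=\int\mathcal Fq\;\tilde{\mathcal F}q'\,d\nu,$$
so both maps are bounded below. Since $Uy=e^{-x}y$, we have $\mathcal F(qU)=e^{-x}\mathcal Fq$. The closed range of $\mathcal F$ contains $\mathcal Fe_0=1$, and hence all polynomials in $e^{-x}$. It is therefore all of $L^2(\nu)$. The same argument applies to $\tilde{\mathcal F}$, proving (b).

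A zero of $J$ or $\tilde J$ with $|w|<1$ gives an eigenvector in $\ell^2$ by (7), and hence an atom by (b). At a multiple zero, the $x$-derivative of this eigenvector would also be in $\ell^2$ and would form a Jordan chain with it. Part (b) excludes this, completing (a).

The first claim of (c) follows from (b) and (R4). Two queues with the same $I$ and the same $\xi_l$ have mutually absolutely continuous measures, so their multiplication operators are unitarily equivalent. Conversely, the spectrum of $U$ determines $I$ and the $\xi_l$. ∎

The support of $\nu$ contains an interval, so (3) at integer values of $u$ or $t$ determines $\nu$, $y$ and $\tilde y$ uniquely. The finite approximations of section 3 therefore converge without passing to a subsequence.

For the $M/M/1$ queue with constant rates, $J(w)=\tilde J(w)=1-w/\sqrt\rho$, and (9) is the classical trigonometric formula.

## 6 The single server queue

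Let $\lambda_j=\lambda$ for $j\ge0$ and $\mu_j=\mu$ for $j\ge1$. The $M_t/M_t/1$ queue has $\mu_0=0$. We call the process with $\mu_0=\mu$ the *absorbed walk*.

**Theorem 5.** *Under (A), the $M_t/M_t/1$ queue satisfies (1) on $\mathcal H$. Its measure $\nu$ has one atom, at $0$, if $\rho<1$, and none otherwise. The absorbed walk is also equivalent to its averaged version, and has no atoms. The function $J$ has no zero on the unit circle for the absorbed walk, or for the queue with $\rho\ne1$.*

*Proof.* We first show that, for real $x\notin(\gamma_-,\gamma_+)$, the absorbed walk has no nonzero solution of
$$-\dot d=Hd,\qquad d(u+1)=e^xd(u)$$
that is bounded in the level.

Here $H$ is the generator of an absorbed walk with rates $\alpha,\beta$, plus the scalar $\alpha+\beta-\lambda-\mu$, whose average is $-\gamma_-$. Hence
$$|d_j(0)|\le e^{n(x-\gamma_-)}\|d(0)\|_\infty\,s_j(n),$$
where $s_j(n)$ is the probability that this walk, started from $j$, survives until time $n$. Without absorption, its positions at integer times form a nondegenerate symmetric random walk. So $s_j(n)\to0$, which settles $x\le\gamma_-$. For $x\ge\gamma_+$, apply the same argument to $(-1)^jd_j(-u)$. The exponential factor is then $e^{n(\gamma_+-x)}$.

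By (7) and (8), a real zero of $J$ with $|w|\le1$ makes $y$ bounded. So the absorbed walk has no such zero.

For the queue, $d_j=\rho^{-1/2}y_{j+1}-y_j$ solves the equations of the absorbed walk. At a zero of $J$ we therefore have $d=0$. This gives $y_j=\rho^{j/2}$, $x=0$ and $\rho\le1$. Conversely, if $\rho<1$, then $(\rho^{j/2})$ is an eigenvector of $T(0,1)$ in $\ell^2$, so $0$ is an atom.

The averaged processes also satisfy (A), so they have the same interval and the same atoms. Theorem 4(c) completes the proof. ∎

## 7 Reduction in total variation

Whether (1) holds on $\ell^1$ depends on the length of the period. Rescaling a period of length $\tau$ to length one multiplies $\bar\lambda$ and $\bar\mu$ by $\tau$. Part (a) below thus covers short periods and part (b) long ones. Put
$$\Delta(t)=\int_0^t\Big(\frac{\mu(s)}{\bar\mu}-\frac{\lambda(s)}{\bar\lambda}\Big)ds.$$

**Theorem 6.** *Consider an $M_t/M_t/1$ queue satisfying (A), with $\rho<1$.*

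*(a) If $\bar\mu-\bar\lambda<\pi$, then (1) holds with $V(t)$ bounded and invertible on $\ell^1$.*

*(b) Suppose that $(\bar\mu-\bar\lambda)^2>2\pi(\bar\lambda+\bar\mu)$, that $\lambda$ and $\mu$ are continuous and positive, and that $\Delta$ attains its maximum once per period. Then $\mathbf P(0,1)$ is not similar to $e^{\bar{\mathbf Q}}$ on $\ell^1$.*

The condition on $\Delta$ holds for all non-proportional sinusoidal rates of frequency one.

*Proof.* Let $E=\{x:R(x)<\rho^{-1/2}\}$. This is the interior of the ellipse with center $\sigma$, foci $\gamma_\pm$ and semi-axes $\sigma$ and $\bar\mu-\bar\lambda$.

(a) Take two single server queues with the given averages, and mark the second by a prime. By Theorems 4 and 5, $L^2(\nu)=L^2(\nu')$ with equivalent norms. So $W=\tilde{\mathcal F}^{-1}\tilde{\mathcal F}'$ satisfies $T(0,1)W=WT'(0,1)$, and
$$W_{ij}=\int y_i(x,0)\tilde y'_j(x,0)\,d\nu.$$
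Its inverse is obtained by exchanging the two queues.

We have $\bar E\subset\Sigma$, so $r=\rho^{-1/2}$ satisfies (6) on $I$. Also $\tilde y_j'=O(j+1)$ on the support of $\nu$. The atom and the remainder $\varepsilon_i$ therefore contribute $O(\rho^{i/2}(j+1))$ to $W_{ij}$. By (11), the main term of $y_i$ contributes
$$\frac1{2\pi\mathrm i}\oint_{|w|=1}w^i\,\frac{(w^{-1}-w)\,\tilde y'_j(x(w),0)}{\tilde J(w)}\,dw.$$
This is $O(1)$ by (7).

For $j\le i$, move the contour to $|w|=\eta\sqrt\rho$, with $\eta<1$ so close to one that $x(w)$ stays in $\Sigma$. The only pole crossed is the simple zero $\sqrt\rho$ of $\tilde J$, and its residue is $O(\rho^{i/2})$. By (7), the new integral is $O((\eta\sqrt\rho)^{i-j})$.

Thus $V=D^{-1}WD$ satisfies
$$|V_{ij}|\le C(j+1)\rho^{j/2}+C\max(\eta,\sqrt\rho)^{|i-j|}.$$
Its absolute row sums are bounded, and the same holds for its inverse. The identities on $\mathcal H$ extend to $\ell^1$ by density. Taking the second queue to be the averaged one proves (a).

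(b) We show that similarity forces the residue at one outer root to vanish, and then that this residue is not zero.

Put $\Psi(z,t)=\Phi(1/z,0,t)$. Let $q$ be a geometrically bounded solution of $\dot q=qH$ with $q(1)=e^{-x}q(0)$. Integrating the equation for its generating function gives
$$\Big(\frac{e^{-x}}{\Psi(z,1)}-1\Big)\sum_jq_j(0)z^j=\Big(1-\frac{\sqrt\rho}{z}\Big)M_q(z),\qquad M_q(z)=\int_0^1\frac{\mu(s)q_0(s)}{\Psi(z,s)}\,ds.\tag{12}$$
The first factor vanishes exactly at the roots of (5). For real $x$, let $\chi(x)$ be the outer root of index one.

*Similarity implies $M_{\tilde y}(\chi(x))=0$.* For $x\in E$, the left eigenvector of $\bar{\mathbf Q}$ with eigenvalue $-x$ and first entry one has polynomial entries of size $O((j+1)\rho^{j/2}R(x)^j)$. It is an analytic function with values in $\ell^1$. A similarity carries it to nonzero solutions $q(x,t)$, analytic in $x\in E$, whose generating functions converge for $|z|<\sqrt\rho$.

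For $x\in E$ near $0$ and $n\ne0$, we have $x-2\pi\mathrm in\notin\bar E$. All inner roots then have modulus less than $\sqrt\rho$, so $M_q$ vanishes at them.

The half-height of $E$ above a focus is $(\bar\mu-\bar\lambda)^2/\sigma>2\pi$. Thus $E$ contains $\gamma_-+2\pi\mathrm i$, a branch point of the roots of index one. Continuing in $x$ around this point exchanges the inner and outer root, while $q$ is single-valued. Hence $M_q(\chi(x))=0$ for small $x>0$.

For these $x$, (12) shows that the generating function of $q$ has at most a simple pole in the closed unit disc, at $w$. That of $\tilde y$ has exactly this pole. Subtracting a multiple of $\tilde y$ from $q$ leaves a solution in $\ell^2$, which is zero because $x$ is not an atom. So $q$ is a nonzero multiple of $\tilde y$. By analyticity, $M_{\tilde y}(\chi(x))=0$ for every real $x$.

*The limit $x\to-\infty$.* Here $w\downarrow0$. Put $h_j(t)=w^j\tilde y_j(x,t)/\Psi(w,t)$. These functions are periodic, and $h_0(0)=1$. By section 4, they converge uniformly to a constant $h_\infty$ as $j\to\infty$. They satisfy
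$$\dot h_j=\frac\beta w(h_{j+1}-h_j)+\alpha w(h_{j-1}-h_j)\quad(j\ge1),$$
$$\dot h_0=\frac\beta w(h_1-h_0)+(\mu-\alpha w)h_0.$$
Applied to the sequence $w^j$, the right side of the first equation is $w^j(1-w)(\alpha-\beta/w)$, which is negative for small $w$.

Let $m=\max|h_0-h_\infty|$. For $m'>m$, the function $\pm(h_j-h_\infty)-m'w^j$ has no positive maximum, since such a maximum would occur at some $j\ge1$ and the time derivative there would be negative. So $|h_1-h_\infty|\le mw$.

At a time when $|h_0-h_\infty|=m$ we have $\dot h_0=0$, and hence $|h_1-h_0|\le Cw(1+2m)$. It follows that $m\le mw+Cw(1+2m)$. Thus $h_0=1+O(w)$ uniformly in time.

Since $\chi=w^{-1}+2\pi\mathrm i/\kappa+O(w)$, we obtain
$$M_{\tilde y}(\chi)=\int_0^1\mu(s)\,e^{\kappa\Delta(s)/w}\exp\Big(-\frac{2\pi\mathrm i}{\bar\lambda}\int_0^s\lambda\Big)(1+O(w))\,ds.$$
After normalization, $\mu e^{\kappa\Delta/w}ds$ converges on $\mathbb R/\mathbb Z$ to the point mass at the maximum of $\Delta$. The remaining exponential is continuous on $\mathbb R/\mathbb Z$ and has modulus one. So the integral is nonzero for small $w$, a contradiction. ∎

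## 8 Busy period distribution

Suppose that the single server queue holds $i+1$ customers at time $u$. Until it empties, its length minus one is the absorbed walk. The time at which it empties therefore has density $b_{i+1}(u,t)=P_{i0}(u,t)\mu(t)$, where $P$ belongs to that walk.

**Corollary 7.** *For the $M_t/M_t/1$ queue under (A), with $\phi,\psi,J,\tilde J$ those of the absorbed walk,*
$$b_{i+1}(u,t)=\frac{2\mu(t)}\pi\int_0^\pi e^{-x_\theta(t-u)}\phi_i(x_\theta,u)\psi_0(x_\theta,t)\frac{\sin^2\theta\,d\theta}{|J(e^{\mathrm i\theta})\tilde J(e^{\mathrm i\theta})|}.\tag{13}$$
*For the absorbed walk, and for the queue with $\rho\ne1$, each with its own functions,*
$$P_{ij}(u,t)-p^*_j(t)=\frac{e^{-\gamma_-\tau}}{2\sqrt\pi\,(\kappa\tau)^{3/2}}\left(\frac{\phi_i(\gamma_-,u)\psi_j(\gamma_-,t)}{|J(1)\tilde J(1)|}+O(\tau^{-1})\right)\tag{14}$$
*for fixed $i,j$ as $\tau=t-u\to\infty$, uniformly in $u$. Here $p^*_j(t)=\nu\{0\}\psi_j(0,t)$ is the periodic steady state for the stable queue, and is zero otherwise. The leading coefficient is positive for $i=j=0$.*

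*Proof.* Equation (13) is (9) without atoms. For the stable queue, the atom contributes $p_j^*(t)$ because $\phi_i(0,u)=1$.

By Theorem 5, $\phi_i\psi_j/|J\tilde J|$ is a smooth even function of $\theta$. Its derivatives are bounded uniformly in $u$ and $t$, by periodicity and analyticity in $x$. Now $x_\theta=\gamma_-+\kappa\theta^2+O(\theta^4)$, and
$$\frac2\pi\int_0^\infty\theta^2e^{-\kappa\tau\theta^2}d\theta=\frac1{2\sqrt\pi\,(\kappa\tau)^{3/2}}.$$
Laplace's method gives (14). Positivity follows from Proposition 2(a). ∎

For exponential arrivals and service, (13) is a spectral solution of the busy period problem posed as a Volterra equation in [12]. When $i=0$ its integrand is positive. The densities $b_1(u,t+n)$, taken at the same time in successive periods, therefore form a completely monotone sequence.

## 9 Conclusion

Every birth–death queue satisfying (A) is equivalent on $\mathcal H$ to one with constant rates. For one server, the constant rates can be taken to be the averages. The characteristic roots of nonzero index are the obstruction to extending this equivalence to total variation over long periods.

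Two questions remain open. Theorem 6 leaves a gap between its two conditions on the averages. Our proofs also use tridiagonal generators, so they do not cover Erlang arrivals or service with more than one phase.
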